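\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\arraystretch}{1.4}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}\mathrm{ias}}
\newcommand{\VV}{\mathbb{V}\mathrm{ar}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Fh}{\hat{F}_{n,b}}

\title{A single short proof of the asymptotics of five asymmetric kernel estimators of cumulative distribution functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{LO} proposed five estimators of a cumulative distribution function (c.d.f.) on $[0,\infty)$, built on the Gamma, inverse Gamma, lognormal, inverse Gaussian and reciprocal inverse Gaussian kernels. For each one, they stated a central limit theorem and expansions of the bias, the variance, the mean squared error and the mean integrated squared error. We derive all of these statements, with the same assumptions and error terms, from one elementary argument. On the logarithmic scale the five kernels are log-concave and nearly Gaussian, and a single estimate expressing this fact replaces the exact computations made kernel by kernel. The same estimate evaluates the constant left implicit for the two inverse Gaussian kernels and justifies integrating the expansions over the whole half-line.
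\end{abstract}

\noindent\emph{Keywords:} asymmetric kernels, c.d.f.\ estimation, Laplace's method, log-concavity, mean integrated squared error, asymptotic normality.

\noindent\emph{MSC:} Primary 62G05; Secondary 60F05, 62G20.

\section{Introduction}

An asymmetric kernel lives on the support of the target distribution and changes shape with the point of estimation. The theory of such kernels on the half-line began with the Gamma density estimator of \citet{Chen}. Three later lines of work are relevant here.
\begin{itemize}
\item \emph{Asymmetric kernels for c.d.f.s.} \citet{MMA} treated the Birnbaum--Saunders and Weibull kernels. \citet{LO} added the five kernels considered below.\footnote{All statement numbers and comments on that paper refer to its arXiv version. We have not compared the proofs in the journal version.}
\item \emph{Poisson weights.} \citet{HK} obtained analogous expansions for the Sz\'asz estimator, and \citet{LOF} extended them to several dimensions. The former integrate the mean squared error against an exponentially decaying weight, and the latter over compact sets.
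\item \emph{Normal approximation of the kernel.} \citet{HJ} used this idea to study several asymmetric kernel \emph{density} estimators together. Variance expansions were deduced from quantitative normal approximations by \citet{Ouimet} for Poisson weights and by \citet{BDGO} for inverse Gaussian density estimators.
\end{itemize}

The delicate point in \citet{LO} is the second term of the variance, which depends on the minimum of two independent draws from the kernel. For three kernels, those authors compute two moments of this minimum exactly and then expand them. For the other two, they express the answer through a limit, to be found numerically.

The present paper treats the five kernels at once and needs no exact formula for the minimum. We keep the Taylor expansions of \citet{LO}, their reduction to a minimum, and the identity $2\min\{t,t'\}=t+t'-|t-t'|$, whose use they attribute to B.~Funke. The comparison with a Gaussian is in the spirit of the third item above and is an instance of Laplace's method. Our contribution is to make it on the logarithmic scale, where convexity gives one bound that holds on the whole line and for all five kernels.

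\section{The models}\label{sec:models}

The data $X_1,\dots,X_n$ are i.i.d.\ with c.d.f.\ $F$ and density $f=F'$ on $[0,\infty)$. Given $x>0$ and a bandwidth $b\in(0,1/2]$, let $T=T_{x,b}$ be a positive random variable, independent of the data, with one of the following laws.
\[
\begin{array}{l|l|c|c|c|c}
\text{Kernel} & \text{Density of $T$, up to a constant} & \EE[T] & \VV(T) & a(x) & s(x)\\ \hline
\mathrm{Gam} & t^{x/b}e^{-t/b} & x+b & b(x+b) & 1 & \sqrt{x}\\
\mathrm{IGam} & t^{-1/b-2}e^{-x/(bt)} & x & bx^2/(1-b) & 0 & x\\
\mathrm{LN} & t^{-1}\exp\{-\frac{1}{2b}\log^2(t/x)\} & xe^{b/2} & x^2e^b(e^b-1) & x/2 & x\\
\mathrm{IGau} & t^{-3/2}\exp\{-\frac{1}{2b}(\frac tx+\frac xt)\} & x & bx^2 & 0 & x\\
\mathrm{RIG} & t^{-1/2}\exp\{-\frac{1}{2b}(\frac tx+(1-b)^2\frac xt)\} & x & b(1+b)x^2 & 0 & x
\end{array}
\]
The five estimators (2.1)--(2.5) of \citet{LO} are
\begin{equation}\label{eq:estimator}
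\Fh(x):=\frac1n\sum_{i=1}^n\overline{K}_{x,b}(X_i),\qquad \overline{K}_{x,b}(t):=\PP(T_{x,b}>t).
\end{equation}
The means and variances in the table are the textbook ones; see, e.g., \citet{JKB}. The last two columns define the functions $a$ and $s$. From the table,
\begin{align}
\EE[T-x]&=b\,a(x)+\OO_x(b^2), & \EE[(T-x)^2]&=b\,s^2(x)+\OO_x(b^2),\label{eq:moments}\\
|\EE[T-x]|&\le 2b\,a(x), & \EE[(T-x)^2]&\le Cb\,(1+x^2),\label{eq:uniform}
\end{align}
where the second line holds for all $x>0$ and $b\le1/2$, with an absolute constant $C$.

\section{Outline, assumptions and notation}

\subsection{Outline}

Section~\ref{sec:results} contains the statements. Section~\ref{sec:discussion} compares our argument with earlier ones, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}. They rest on two lemmas, proved in Appendix~\ref{app:lemmas}, the second of which serves only for the integrated error.

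\subsection{Assumptions}

Our standing assumptions are those of \citet{LO}:
\begin{enumerate}
\item $f$ and $f'$ exist and are continuous and bounded on $[0,\infty)$;
\item $b=b_n$ tends to $0$ as $n\to\infty$.
\end{enumerate}

\subsection{Notation}

The letter $C$ stands for a finite constant that may change from line to line. It may depend on $F$, as may the terms $\OO(\cdot)$ and $\oo(\cdot)$, and any further dependence is shown by a subscript. Integrals without limits, and the space $L^2$, are taken over $(0,\infty)$. We write $t\wedge t'$ for the minimum, $T'$ for a further independent copy of $T$, and $J=J_{x,b}$ for the closed random interval with endpoints $x$ and $T$. Finally,
\[
\sigma^2:=F(1-F),\qquad \beta:=af+\tfrac12s^2f',\qquad v:=\frac{sf}{\sqrt\pi}.
\]
Thus $\beta(x)$ equals $f(x)+\frac x2f'(x)$ for Gam, $\frac x2(f(x)+xf'(x))$ for LN, and $\frac{x^2}{2}f'(x)$ for the other three kernels.

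\section{Asymptotic properties of the five c.d.f.\ estimators}\label{sec:results}

Every statement in this section applies to each of the five estimators \eqref{eq:estimator}.

\begin{lemma}[Bias and variance]\label{lem:main}
Fix $x>0$. Then
\begin{align}
\BB[\Fh(x)]&=b\,\beta(x)+\oo_x(b),\label{eq:bias}\\
\VV(\Fh(x))&=n^{-1}\sigma^2(x)-n^{-1}b^{1/2}v(x)+\OO_x(n^{-1}b).\label{eq:variance}
\end{align}
Moreover, $b^{-1/2}\,\EE|T-T'|\to 2s(x)/\sqrt\pi$, so that $v(x)=\frac{f(x)}{2}\lim_{b\to0}b^{-1/2}\,\EE|T-T'|$.
\end{lemma}

\begin{corollary}[Mean squared error]\label{cor:MSE}
Fix $x>0$. Then
\[
\mathrm{MSE}(\Fh(x))=n^{-1}\sigma^2(x)-n^{-1}b^{1/2}v(x)+b^2\beta^2(x)+\OO_x(n^{-1}b)+\oo_x(b^2).
\]
When $f(x)\beta(x)\ne0$, the bandwidth $b_{\mathrm{opt}}=n^{-2/3}[4\beta^2(x)/v(x)]^{-2/3}$ is asymptotically optimal, and
\[
\mathrm{MSE}(\hat F_{n,b_{\mathrm{opt}}}(x))=n^{-1}\sigma^2(x)-\frac34\,n^{-4/3}\left[\frac{v^4(x)}{4\beta^2(x)}\right]^{1/3}+\oo_x(n^{-4/3}).
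\]
\end{corollary}

\begin{proposition}[Mean integrated squared error]\label{prop:MISE}
Suppose that $\int v<\infty$ and $\int\beta^2<\infty$. Then
\begin{equation}\label{eq:MISE}
\mathrm{MISE}(\Fh)=n^{-1}\int\sigma^2-n^{-1}b^{1/2}\int v+b^2\int\beta^2+\oo(n^{-1}b^{1/2})+\oo(b^2).
\end{equation}
The bandwidth $b_{\mathrm{opt}}=n^{-2/3}[4\int\beta^2/\int v]^{-2/3}$ is asymptotically optimal, and
\[
\mathrm{MISE}(\hat F_{n,b_{\mathrm{opt}}})=n^{-1}\int\sigma^2-\frac34\,n^{-4/3}\left[\frac{(\int v)^4}{4\int\beta^2}\right]^{1/3}+\oo(n^{-4/3}).
\]
\end{proposition}

For the Gam kernel, the hypotheses allow $\int\sigma^2=\infty$, as with $F(x)=1-(1+x)^{-3/4}$. Both sides of \eqref{eq:MISE} are then infinite. In all cases we prove the corresponding expansion of the finite quantity $\int\{\mathrm{MSE}(\Fh(x))-n^{-1}\sigma^2(x)\}\rd x$, and optimality refers to this quantity.

\begin{proposition}[Asymptotic normality]\label{prop:normal}
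Fix $x>0$ with $0<F(x)<1$. Then
\[
n^{1/2}\big(\Fh(x)-\EE[\Fh(x)]\big)\longrightarrow\mathcal N(0,\sigma^2(x))\quad\text{in law}.
\]
If also $n^{1/2}b\to\lambda\in[0,\infty)$, then $n^{1/2}(\Fh(x)-F(x))\to\mathcal N(\lambda\beta(x),\sigma^2(x))$ in law.
\end{proposition}

Written out for each kernel, these four statements are the twenty results in Sections 4--8 of \citet{LO}.\footnote{Up to misprints there. The nondegeneracy condition in their Section~4 has $f+xf'$ where the formula for $b_{\mathrm{opt}}$ requires $f+\frac x2f'$, and their Section~8 sometimes carries over the label or the parameters of the IGau kernel.}

\section{Discussion of the proofs}\label{sec:discussion}

The variance expansions of \citet{LO} use three technical lemmas and three corollaries. The Gam and IGam cases go through a Fourier representation of the Heaviside function, a principal value integral, Ramanujan's master theorem and expansions of ratios of gamma functions. The LN case has its own Gaussian computation. All of this is replaced by Lemma~\ref{lem:kernel}, whose proof uses Taylor's formula and convexity.

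Lemma~\ref{lem:kernel} is also lighter than a local limit theorem such as the one in \citet{BDGO}, which concerns one family of laws and holds in a central region, the tails being handled separately. Here there is no such split. The normalizing constant of the kernel is obtained by integrating the bound, so Stirling's formula is not needed either. For asymptotic normality, the standard device of comparing with the empirical c.d.f.\ lets the de Moivre--Laplace theorem take the place of Lindeberg's theorem for arrays.

The argument also supplies two steps that the original text leaves out. First, for IGau and RIG, the remainder in \eqref{eq:variance} requires $b^{-1/2}\,\EE|T-T'|$ to converge at the rate $b^{1/2}$. This is used there without proof, and it is \eqref{eq:gini} below. Second, the proofs that carry the headings of the MISE propositions there establish asymptotic normality. The MISE expansion needs its own argument, because the pointwise remainders depend on $x$, as \citet{HK} note for the Sz\'asz estimator. Lemma~\ref{lem:tail} provides the missing control at infinity.

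\section{Conclusion}\label{sec:conclusion}

The five kernels enter the asymptotics only through the drift $a$ and the scale $s$. In particular, the IGam, IGau and RIG estimators have identical expansions and the same explicit optimal bandwidth. This agrees with their very similar errors in the simulations of \citet{LO}, and it removes the need to approximate a constant numerically for the last two.

\appendix

\section{Proof of the results for the five kernels}\label{app:proofs}

Let $\xi_i:=\overline K_{x,b}(X_i)$. Conditioning on $X_1$ shows that $\EE[\xi_1]=\PP(X_1<T)$ and $\EE[\xi_1^2]=\PP(X_1<T\wedge T')$. Hence
\begin{equation}\label{eq:representation}
\EE[\Fh(x)]=\EE[F(T)],\qquad n\VV(\Fh(x))=\EE[F(T\wedge T')]-(\EE[F(T)])^2.
\end{equation}
We shall use Taylor's formula in the form
\begin{equation}\label{eq:taylor}
F(t)=F(x)+f(x)(t-x)+R(t),\qquad R(t):=\int_x^t(t-y)f'(y)\rd y,
\end{equation}
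where $|R(t)|\le C(t-x)^2$.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $\varepsilon>0$. Since $f'$ is bounded and continuous at $x$,
\[
|R(t)-\tfrac12f'(x)(t-x)^2|\le\varepsilon(t-x)^2+C_{x,\varepsilon}|t-x|^3,\qquad t>0.
\]
Taking $y=x$ in \eqref{eq:length} gives $\EE|T-x|^3=\OO_x(b^{3/2})$. As $\varepsilon$ is arbitrary, \eqref{eq:moments} and \eqref{eq:taylor} yield $\EE[F(T)]=F(x)+b\beta(x)+\oo_x(b)$, which is \eqref{eq:bias}.

Next, $(T\wedge T'-x)^2\le(T-x)^2+(T'-x)^2$, so $\EE[R(T\wedge T')]=\OO_x(b)$. By \eqref{eq:moments} and \eqref{eq:gini},
\begin{align*}
\EE[F(T\wedge T')]&=F(x)+f(x)\big\{\EE[T-x]-\tfrac12\EE|T-T'|\big\}+\OO_x(b)\\
&=F(x)-b^{1/2}v(x)+\OO_x(b).
\end{align*}
Subtracting $(\EE[F(T)])^2=F^2(x)+\OO_x(b)$ gives \eqref{eq:variance}. The last assertion follows from \eqref{eq:gini}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:MSE}]
Put $\beta_b(x):=b^{-1}\BB[\Fh(x)]$ and $v_b(x):=b^{-1/2}\{\sigma^2(x)-\VV(\xi_1)\}$. Then
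\begin{equation}\label{eq:excess}
\mathrm{MSE}(\Fh(x))-n^{-1}\sigma^2(x)=-n^{-1}b^{1/2}v_b(x)+b^2\beta_b^2(x).
\end{equation}
Lemma~\ref{lem:main} says that $v_b(x)=v(x)+\OO_x(b^{1/2})$ and $\beta_b(x)\to\beta(x)$, which proves the expansion. For $p,q>0$, differentiation gives
\begin{equation}\label{eq:minimum}
\min_{c>0}\{-n^{-1}c^{1/2}p+c^2q\}=-\tfrac34\,n^{-4/3}\,[p^4/(4q)]^{1/3},
\end{equation}
attained at $c=n^{-2/3}(4q/p)^{-2/3}$. With $(p,q)=(v(x),\beta^2(x))$, this gives the expansion at $b_{\mathrm{opt}}$. With $(p,q)=(v_b(x),\beta_b^2(x))$, it shows that no sequence $b\to0$ does better by more than $\oo_x(n^{-4/3})$.
\end{proof}

The two remaining proofs compare $\xi_i$ with $\eta_i:=\mathbf 1_{\{X_i\le x\}}$. The difference $|\xi_1-\eta_1|$ equals $\PP(T\le X_1\mid X_1)$ if $X_1\le x$, and $\PP(T>X_1\mid X_1)$ otherwise. Both are at most $\PP(X_1\in J\mid X_1)$. Since $f$ is bounded, \eqref{eq:uniform} gives
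\begin{equation}\label{eq:comparison}
\EE|\xi_1-\eta_1|\le\EE\int_Jf\le C\,\EE|T-x|\le Cb^{1/2}(1+x).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:MISE}]
We first check that $af\in L^2$, and hence that $s^2f'=2(\beta-af)\in L^2$. This is trivial when $a=0$. For Gam it holds because $f$ is bounded and integrable. For LN we use the usual proof of Hardy's inequality. The function $w(x):=xf(x)$ is integrable and satisfies $xw'=2\beta$, so
\[
\int_0^Aw^2=Aw^2(A)-4\int_0^Aw\beta\le Aw^2(A)+\frac12\int_0^Aw^2+8\int\beta^2.
\]
Integrability of $w$ forces $Aw(A)\to0$ along some sequence $A\to\infty$. Thus $\int w^2\le16\int\beta^2$.

By \eqref{eq:excess}, the expansion follows once we show that $\int v_b\to\int v$ and $\int\beta_b^2\to\int\beta^2$. As $\xi_1,\eta_1\in[0,1]$ and $\VV(\eta_1)=\sigma^2(x)$,
\begin{equation}\label{eq:vb}
|v_b(x)|=b^{-1/2}\,\big|\mathrm{Cov}(\xi_1-\eta_1,\xi_1+\eta_1)\big|\le2b^{-1/2}\,\EE\int_Jf.
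\end{equation}
Hence $|v_b(x)|\le C(1+x)$ by \eqref{eq:comparison}. Also $|\beta_b(x)|\le C(1+x^2)$ by \eqref{eq:uniform} and \eqref{eq:taylor}. Bounded convergence therefore applies on every interval $(0,A]$, and it remains to prove that
\begin{equation}\label{eq:tight}
\lim_{A\to\infty}\limsup_{b\to0}\int_A^\infty(|v_b|+\beta_b^2)=0.
\end{equation}

Let $x\ge1$ and $b^{1/2}\le1/50$, so that Lemma~\ref{lem:kernel} applies. By the Cauchy--Schwarz inequality on $J$ and \eqref{eq:length},
\[
|R(T)|\le\Big(|T-x|^3\int_J(f')^2\Big)^{1/2}\le b^{3/4}\Delta^{3/2}\Big(\int_Js^3(f')^2\Big)^{1/2}.
\]
Take expectations and apply Cauchy--Schwarz again. With \eqref{eq:uniform} and \eqref{eq:taylor}, this gives
\begin{equation}\label{eq:betab}
\beta_b^2(x)\le8a^2(x)f^2(x)+Cb^{-1/2}\,\EE\int_Js^3(f')^2.
\end{equation}
Now use Lemma~\ref{lem:tail} with $g=f+s^3(f')^2$. By \eqref{eq:vb} and \eqref{eq:betab}, for $A\ge1$,
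\[
\limsup_{b\to0}\int_A^\infty(|v_b|+\beta_b^2)\le C\int_A^\infty\big\{sf+(af)^2+(s^2f')^2\big\}.
\]
The integrand on the right is integrable, which proves \eqref{eq:tight}.

Finally, $\int v>0$, and $\int\beta^2>0$ because $\beta\equiv0$ would make the density $f$ a multiple of $x^{-2}$, $x^{-1}$ or $1$ on $(0,\infty)$. The claims about $b_{\mathrm{opt}}$ follow from \eqref{eq:minimum} as before.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:normal}]
The random variable $n^{1/2}(\Fh(x)-\EE[\Fh(x)])$ differs from $n^{-1/2}\sum_{i=1}^n(\eta_i-F(x))$ by a centered term whose variance is
\[
\VV(\xi_1-\eta_1)\le\EE|\xi_1-\eta_1|\longrightarrow0,
\]
by \eqref{eq:comparison}. The de Moivre--Laplace theorem and Slutsky's lemma give the first claim. Adding $n^{1/2}$ times \eqref{eq:bias} gives the second.
\end{proof}

\section{Technical lemmas}\label{app:lemmas}

The first lemma contains everything we need about the kernels beyond their means and variances. Its hypothesis holds for each fixed $x$ once $b$ is small, and for all $x\ge1$ at once when $b^{1/2}\le1/50$.

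\begin{lemma}\label{lem:kernel}
Suppose that $h:=b^{1/2}s(x)/x\le1/50$. Then
\begin{equation}\label{eq:gini}
\EE|T-T'|=\frac{2s(x)}{\sqrt\pi}\,b^{1/2}+\OO_x(b).
\end{equation}
Moreover, there is a random variable $\Delta=\Delta_{x,b}\ge0$ such that, with an absolute constant $C$,
\begin{equation}\label{eq:length}
\EE[\Delta^3]\le C\qquad\text{and}\qquad|T-x|\le b^{1/2}s(y)\,\Delta\quad\text{for all }y\in J.
\end{equation}
\end{lemma}

\begin{proof}
Substitute $t=xe^u$ in the table of Section~\ref{sec:models}. The density of $\log(T/x)$ is then proportional to $e^{-\psi(u)/h^2}$, with $\psi$ as follows.
\[
\begin{array}{l|l|c|c}
\text{Kernel} & \psi(u) & \psi'(0) & \psi''(u)\\ \hline
\mathrm{Gam} & e^u-(1+h^2)u & -h^2 & e^u\\
\mathrm{IGam} & e^{-u}+(1+h^2)u & h^2 & e^{-u}\\
\mathrm{LN} & u^2/2 & 0 & 1\\
\mathrm{IGau} & \cosh u+h^2u/2 & h^2/2 & \cosh u\\
\mathrm{RIG} & \{e^u+(1-h^2)^2e^{-u}-h^2u\}/2 & (h^2-h^4)/2 & \cosh u-(h^2-h^4/2)e^{-u}
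\end{array}
\]
In every row, $\psi$ is convex, $|\psi'(0)|\le h^2$, and $|\psi''(u)-1|\le(|u|+h^2)e^{|u|}$.

Write $T=xe^{hW}$ and $T'=xe^{hW'}$. The density $k$ of $W$ is proportional to $e^{-H}$, where $H(z):=\{\psi(hz)-\psi(0)\}/h^2$. By Taylor's formula,
\[
|H(z)-z^2/2|\le h(1+|z|)^3e^{h|z|},\qquad z\in\mathbb R.
\]
On $[-1,1]$ the right-hand side is at most $8he^h<1/6$, so $H\ge-1/6$ there and $H(\pm1)\ge1/3$. Since $H$ is convex and $H(0)=0$, we get $H(z)\ge|z|/3$ for $|z|\ge1$. Thus $H(z)$ and $z^2/2$ are both at least $|z|/3-1/2$ on the whole line, and the mean value theorem gives
\[
|e^{-H(z)}-e^{-z^2/2}|\le h(1+|z|)^3e^{h|z|}\,e^{1/2-|z|/3}\le Che^{-|z|/4}.
\]
Integrating shows that $\int_{\mathbb R}e^{-H}$ is within $Ch$ of $\sqrt{2\pi}$. It also exceeds $1$, because $H\le2/3$ on $[-1,1]$. Dividing by it, we obtain the key estimate
\begin{equation}\label{eq:key}
|k(z)-\phi(z)|\le Che^{-|z|/4},\qquad z\in\mathbb R,
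\end{equation}
where $\phi$ is the standard normal density and $C$ is absolute. In particular, $k(z)\le Ce^{-|z|/4}$.

By \eqref{eq:key}, $|k(z)k(z')-\phi(z)\phi(z')|\le Che^{-(|z|+|z'|)/4}$. So $\EE|W-W'|$ is within $Ch$ of its value $2/\sqrt\pi$ for independent standard normal variables. Also,
\[
\EE|T-x-xhW|\le xh^2\,\EE[W^2e^{h|W|}]\le Cxh^2.
\]
Hence $\EE|T-T'|$ is within $Cxh^2$ of $2xh/\sqrt\pi$, which proves \eqref{eq:gini}.

Finally, let $\Delta:=|W|e^{h|W|}$. Then $\EE[\Delta^3]\le C$, since $3h\le3/50<1/4$. For $y\in J$,
\[
|T-x|=(x\wedge T)(e^{h|W|}-1)\le(x\wedge y)\,h\Delta\le b^{1/2}s(y)\,\Delta.
\]
The last step is the inequality $(x\wedge y)s(x)/x\le s(y)$, which holds both for $s(x)=x$ and for $s(x)=\sqrt x$.
\end{proof}

The second lemma turns \eqref{eq:length} into a bound on integrals near infinity.

\begin{lemma}\label{lem:tail}
Let $g\ge0$ be measurable with $\int sg<\infty$. For every $A\ge1$,
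\[
\limsup_{b\to0}\;b^{-1/2}\int_A^\infty\EE\Big[\int_{J_{x,b}}g\Big]\rd x\le C\int_A^\infty sg.
\]
\end{lemma}

\begin{proof}
Let $x\ge1$, $y>0$ and $b^{1/2}\le1/50$, and put $u:=(x-y)/(b^{1/2}s(y))$. If $y\in J$, then $|x-y|\le|T-x|$, so $\Delta\ge|u|$ by \eqref{eq:length}. Markov's inequality for $(1+\Delta)^3$ gives $\PP(y\in J)\le C(1+|u|)^{-3}$. By Tonelli's theorem and the change of variable from $x$ to $u$,
\[
b^{-1/2}\int_A^\infty\EE\Big[\int_{J_{x,b}}g\Big]\rd x\le C\int s(y)g(y)\left\{\int_{(A-y)/(b^{1/2}s(y))}^\infty\frac{\mathrm du}{(1+|u|)^3}\right\}\rd y.
\]
The term in braces is at most $1$, and it tends to $0$ with $b$ when $y<A$. Dominated convergence on $(0,A)$ gives the claim.
\end{proof}

\end{document}
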